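Claude

*Autonomous unpublished manuscript*

Article

# Causal Identification under Bounded Confounding from Instruments with Few Outcomes

**Abstract**

Friend, Kissinger, Spekkens, and Wolfe showed that Markovian causal models are identifiable from noisy or disturbing instruments that are marginally informationally complete. In that setting, $d$ outcomes suffice for a variable with $d$ values. We ask how far this result extends when a latent confounder with $r\ge2$ values influences every variable. As in their work, variables are finite, models are strictly positive, instruments are known, and the target is the model's response to all local interventions. For every directed acyclic graph, we give a necessary and sufficient condition on the instruments for all such models to be identifiable. For $d\ge 2r$, it can be met with at most $(4r-3)d-(2r-1)(2r-2)$ outcomes. Every locus with a child needs at least $(2r-1)d$ outcomes, and for infinitely many $d$ the upper bound is within $2r-2$ of optimal. Generic models can be much cheaper to identify. On the complete graph, $d$ outcomes per locus never suffice, but $d+1$ do once the number of loci reaches order $d\log r$. It is enough to observe passively and occasionally replace a value by an unrecorded random one. This order is optimal among all instruments with $d+1$ outcomes. If the last variable has sufficiently many values and is observed passively, we determine the required number of loci to within one.

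**Keywords:** causal identification; instruments; combs; latent confounding; informational completeness; mixtures of Bayesian networks

## 1. Introduction

Whether a causal model can be identified depends both on its graph and on the procedures used to probe it. Friend, Kissinger, Spekkens, and Wolfe [1] represent such procedures by *instruments*, which may misreport or disturb a variable. They prove that strictly positive Markovian models are identifiable whenever the instruments at each locus are *marginally informationally complete*, and they ask which probing schemes permit identification in other models. Their condition can be met with $d$ outcomes on a variable with $d$ values, whereas recording both the incoming and the outgoing value takes $d^2$. We study the range between these numbers by allowing a latent confounder with $r$ values.

Suppose first that every model must be identifiable. We define completeness *of order $r$*, which for $r=1$ is the condition of [1], and show that it is exactly what is required at each locus with a child (Theorem 1). No instrument elsewhere in the graph can compensate for its absence. We then bound the number of outcomes it requires (Theorem 2). For example, a binary confounder raises that number from $d$ to between $5d-8$ and $5d-6$ whenever $d=2^\ell+2$ with $\ell\ge1$.

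If a measure-zero set of models may be excluded, the loci can share the cost. Consider the complete graph on $n\ge2$ loci, with $d_i$ values and $N_i$ outcomes at locus $i$. We prove that generic identification requires
$$\prod_{i<n}\frac{N_i}{d_i}\ \ge\ \min\Big(r,\prod_{i<n}d_i\Big)$$
(Theorem 3). A simple instrument with $N_i=d_i+1$ meets this bound up to the factor contributed by one locus, provided the last variable has enough values (Theorem 4). Thus one extra outcome per locus generically overcomes a confounder with exponentially many values.

The closest earlier results on instruments are those of [1] and its predecessor [2], which concern Markovian models. Bounded global confounding has been studied under passive observation. Allman, Matias, and Rhodes [3] prove generic identifiability for mixtures of product distributions. Gordon, Mazaheri, Rabani, and Schulman [4] identify non-degenerate mixtures of Bayesian networks on sufficiently large sparse graphs. Both use conditional independences within the mixture components, and a complete graph provides none. Counting outcomes under prior information follows work in quantum tomography [5,6], and Theorem 2 reduces our count to one from low-rank matrix recovery [7,8]. The main step toward Theorem 4 is an exact rank computation, which uses Rado's theorem on independent transversals.

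## 2. Combs, Instruments, and Identification

We use the framework of [1], written in matrix entries. Let $[d]=\{1,\dots,d\}$. We write $\delta_j$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\eta=\delta_1-\delta_2$. A *positive state* is a probability vector with no zero entries.

### 2.1. Confounded Models

A causal model assigns a stochastic matrix, or *mechanism*, to each vertex of a directed acyclic graph (DAG). The graph and all cardinalities are known, and **all mechanisms are strictly positive**.

Some vertices may be latent. The others are *loci* $X_1,\dots,X_n$, listed in topological order, with cardinalities $d_i\ge2$. A value $x_i$ arrives at locus $X_i$, and a possibly different value $z_i$ leaves it and is passed to its children. The *comb* $W(x\mid z)$ is the product of all mechanisms, summed over the latent values.

**Definition 1.** Let $G$ be a DAG on $X_1,\dots,X_n$. An *$r$-confounded model based on $G$* has one further vertex $U$, a latent root with $r$ values that is a parent of every locus. Its comb is
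$$W(x\mid z)=\sum_{u=1}^r\pi_u\prod_{i=1}^n p_i^u(x_i\mid z_{\mathrm{pa}(i)}).\tag{1}$$

The case $r=1$ gives the Markovian models.

An *instrument* on $d$ values is a finite family of non-negative $d\times d$ matrices $\phi(z\mid x)$ whose sum is column-stochastic. These matrices are its *branches*, one for each outcome. Each locus has a known, nonempty *accessible set* of instruments, and any instrument from it may be chosen independently of the choices at other loci. The *accessible probabilities* are therefore
$$\sum_{x,z}W(x\mid z)\prod_{i=1}^n\phi_i(z_i\mid x_i),\tag{2}$$
where each $\phi_i$ ranges over the branches of all accessible instruments at $X_i$. We call (2) the *pairing* of $W$ with these branches, and use the same term when $W$ is an arbitrary array.

**Definition 2.** A model is *determined* if every model with the same graph, cardinalities, and accessible probabilities has the same comb. A class of models is *identifiable* if all its members are determined. It is *generically identifiable* if all members outside a proper algebraic subset of the parameter space are determined.

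### 2.2. The Size of an Accessible Set

The information in (2) depends only on the linear span of the accessible branches at each locus. We call the dimension $N$ of this span the *size* of the accessible set. A lower bound on size is also a lower bound on the total number of outcomes of the instruments in the set. The *kernel* of the set is
$$K=\{M\in\mathbb R^{d\times d}:\operatorname{tr}(\phi M)=0\text{ for every accessible branch }\phi\},$$
so $N=d^2-\dim K$. Rows of $M$ are indexed by incoming values and columns by outgoing values.

**Example 1.** *Perfect passive observation* has the $d$ branches $\delta_j\delta_j^{\mathsf T}$. Its kernel consists of the matrices with zero diagonal.

**Example 2.** Fix $0<\tau<1$. The *observe-or-scramble* instrument has the $d+1$ branches
$$\phi_j=(1-\tau)\,\delta_j\delta_j^{\mathsf T}\quad(j\in[d]),\qquad \phi_*=\frac{\tau}{d}\,\mathbf 1\mathbf 1^{\mathsf T}.$$
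With probability $1-\tau$, it observes passively. Otherwise it replaces the value by a uniformly random one and reports only the symbol $*$. The last branch is a multiple of a discard-and-prepare map with a mixed state, as in [1, Example 13]. It reveals neither the old value nor the new one.

## 3. Completeness of Higher Order and Identification

**Definition 3.** An accessible set on $d$ values is *complete of order $r$* if the following hold, with $\phi$ ranging over its branches:

1. The row vectors $\mathbf 1^{\mathsf T}\phi$ span $\mathbb R^d$.
2. For any linearly independent positive states $\rho_1,\dots,\rho_k$ with $k\le 2r-1$, the tuples $(\phi\rho_1,\dots,\phi\rho_k)$ span $(\mathbb R^d)^k$.

For $r=1$, this is marginal informational completeness [1, Definitions 8 and 9].

**Proposition 1.** *Condition 1 holds if and only if $a\mathbf 1^{\mathsf T}\in K$ implies $a=0$. Condition 2 holds if and only if no nonzero $M\in K$ has all its columns in a subspace of dimension at most $2r-1$ that contains a positive state.*

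**Proof.** The first claim follows from $\operatorname{tr}(\phi a\mathbf 1^{\mathsf T})=\mathbf 1^{\mathsf T}\phi a$.

The tuples in condition 2 fail to span exactly when there are vectors $b_l$, not all zero, with $\sum_l b_l^{\mathsf T}\phi\rho_l=0$ for every $\phi$. This says that the nonzero matrix $\sum_l\rho_lb_l^{\mathsf T}$ lies in $K$. Finally, any subspace containing a positive state has a basis of positive states, because its strictly positive vectors form a nonempty relatively open set. $\square$

**Example 3.** Suppose no accessible branch can turn a certain incoming value $x$ into a certain outgoing value $z$. Then $\delta_x\delta_z^{\mathsf T}\in K$, and its columns lie in the span of $\delta_x$ and $\mathbf 1$. Completeness of order $r\ge2$ therefore requires every transition to be possible. In particular, no set of non-disturbing observations has this property.

**Theorem 1.** *Let $G$ be a DAG and $r\ge1$. The $r$-confounded models based on $G$ are identifiable if and only if the accessible set at every locus with a child is complete of order $r$, and the accessible set at every childless locus satisfies condition 1.*

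The graph $X\to Y$ explains the number $2r-1$. Fix a branch at $Y$, and let $f_u(z)$ be its probability when $U=u$ and the value $z$ leaves $X$. The accessible probabilities are then the pairings of the branches at $X$ with $\sum_u\pi_u\,p_X^uf_u^{\mathsf T}$. The difference of two such matrices has its columns in the span of $2r$ positive states. If the models give the same data, condition 1 forces them to have the same marginal at $X$, which is a linear dependence among those states.

This argument can be repeated locus by locus, even for more general latent structures.

**Proposition 2.** *Consider any DAG with latent vertices, and fix a topological order of all its vertices. Let $r_i$ be the product of the cardinalities of those latent vertices that precede $X_i$ and have a child equal to or later than $X_i$. Suppose that the accessible set at each $X_i$ is complete of order $r_i$, with only condition 1 required if $X_i$ is childless. Then the models are identifiable.*

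**Proof.** Let $\Delta$ be the difference of the combs of two models with the same accessible probabilities. We prove the following statement by induction on $i$.

> $(A_i)$ For every fixed $x_{<i}$ and $z_{<i}$, the resulting slice of $\Delta$ has zero pairing with all accessible branches at $X_i,\dots,X_n$.

Statement $(A_1)$ is the hypothesis, and $(A_{n+1})$ says that $\Delta=0$.

Assume $(A_i)$ and fix $x_{<i},z_{<i}$. In each model, group the terms of the comb by the joint value of the latent vertices counted in $r_i$. The mechanisms of $X_i$ and of later vertices involve no other latent vertex preceding $X_i$. The slice of $\Delta$ therefore has the form
$$\sum_{a=1}^{2r_i}c_a\,\rho_a(x_i)\,W_a^{z_i}(x_{>i}\mid z_{>i}).$$
Here $c_a\ne0$, the positive state $\rho_a$ is a column of the mechanism of $X_i$ in one of the models, and $W_a^{z_i}$ is the comb formed by the later mechanisms of that model.

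For a tuple $\psi$ of accessible branches at the later loci, let $f_{a,\psi}(z_i)$ be its pairing with $W_a^{z_i}$. By $(A_i)$,
$$M_\psi=\sum_a c_a\rho_af_{a,\psi}^{\mathsf T}$$
lies in the kernel at $X_i$. To prove $(A_{i+1})$, we must show that $M_\psi=0$.

If $X_i$ is childless, each $f_{a,\psi}$ is constant, and condition 1 gives $M_\psi=0$.

Otherwise, choose one accessible instrument at each later locus and sum over the corresponding tuples $\psi$. Normalization gives $\sum_\psi f_{a,\psi}=\mathbf 1$, so $(\sum_ac_a\rho_a)\mathbf 1^{\mathsf T}$ lies in the kernel. By condition 1, $\sum_ac_a\rho_a=0$. Hence the $\rho_a$ span a space of dimension at most $2r_i-1$. This space contains a positive state and the columns of every $M_\psi$. Proposition 1 gives $M_\psi=0$. $\square$

**Proof of Theorem 1.** Sufficiency is Proposition 2 with $U$ placed first. For necessity we construct pairs of models. Every mechanism that we do not specify, including that of $U$, is uniform and ignores its inputs.

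Suppose condition 1 fails at $X$. Choose $a\ne0$ with $\mathbf 1^{\mathsf T}\phi a=0$ for all accessible $\phi$. Summing over an instrument gives $\mathbf 1^{\mathsf T}a=0$. For small $\varepsilon>0$, let $X$ ignore its parents and have distribution $\mathbf 1/d\pm\varepsilon a$. These two models have different combs and the same accessible probabilities.

Now suppose that $X$ has a child $Y$ and that condition 2 fails at $X$. By Proposition 1, the kernel contains a nonzero matrix
$$M=\rho b_0^{\mathsf T}+\sum_{l=1}^{2r-2}a_lb_l^{\mathsf T},$$
where $\rho$ is a positive state and $\mathbf 1^{\mathsf T}a_l=0$. Some terms may be zero. Splitting the sum in half, we can write $M=M_1-M_2$, where each of $M_1,M_2$ has, after renaming vectors, the form
$$M'=\rho b_0^{\mathsf T}+\sum_{u=1}^{r-1}a_ub_u^{\mathsf T},\qquad \mathbf 1^{\mathsf T}a_u=0.$$

We associate a model with any such $M'$. Put $a_r=-\sum_{u<r}a_u$, $b_r=0$, and $\bar b=\frac1r\sum_{u=1}^rb_u$. For $u\in[r]$, define
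$$\rho_u=\rho+\varepsilon a_u,\qquad g_u=\varepsilon(b_u-\bar b)+\frac{\varepsilon^2}{r}b_0 .$$
Then $\sum_u\rho_u=r\rho$ and $\sum_u\rho_ug_u^{\mathsf T}=\varepsilon^2M'$. Given $U=u$, let $X$ have distribution $\rho_u$, and let $Y$ have distribution $\mathbf 1/d_Y+g_u(z_X)\eta$. For small $\varepsilon>0$, these mechanisms are stochastic and strictly positive. The comb is
$$c\left(\frac{\rho(x_X)}{d_Y}+\frac{\varepsilon^2}{r}M'(x_X,z_X)\,\eta(x_Y)\right),$$
where the constant $c>0$ comes from the other loci.

Use the same $\varepsilon$ for $M_1$ and $M_2$. The two combs differ by a nonzero multiple of $M(x_X,z_X)\eta(x_Y)$. Every accessible pairing of this difference contains a factor $\operatorname{tr}(\phi M)=0$. $\square$

## 4. The Number of Outcomes Needed at a Locus

Let $N(d,r)$ be the least size of an accessible set on $d$ values that is complete of order $r$. By Theorem 1, this is the cost of identifiability at any locus with a child, whatever the rest of the graph. Condition 1 and perfect passive observation show that $N(d,1)=d$.

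Let $\mu(a,b,s)$ be the least codimension of a subspace of $\mathbb R^{a\times b}$ containing no nonzero matrix of rank at most $s$. We use the following result of Xu [8, Theorem 3.1(b)]. If $a=2^\ell+t\ge2t$ with $\ell,t\ge1$, then no family of fewer than $4at-4t^2$ linear functionals separates the real $a\times a$ matrices of rank at most $t$. Taking differences gives
$$\mu(a,a,2t)\ge 4at-4t^2.\tag{3}$$

**Theorem 2.** *Let $r\ge2$. The minimum $N(d,r)$ is attained by a single instrument with $N(d,r)$ branches. If $d\le2r-1$, then $N(d,r)=d^2$. If $d\ge2r$, then*
$$N(d,r)=d+\mu(d-1,d,2r-2)\tag{4}$$
*and*
$$(2r-1)d\ \le\ N(d,r)\ \le\ (4r-3)d-(2r-1)(2r-2).\tag{5}$$
*If also $d=2^\ell+r$ with $\ell\ge1$, then $N(d,r)$ is within $2r-2$ of the upper bound in (5).*

**Proof.** If $d\le 2r-1$, Proposition 1 forces $K=0$. The $d^2$ branches $\delta_z\delta_x^{\mathsf T}/d$ achieve this. From now on, let $d\ge2r$ and $s=2r-2$.

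*Lower bound in (4).* Let $K$ be the kernel of a set that is complete of order $r$. Choose a linear map $Q:\mathbb R^d\to\mathbb R^{d-1}$ with kernel $\mathbb R\mathbf 1$. Suppose $M\in K$ and $\operatorname{rank}(QM)\le s$. The columns of $M$ lie in the preimage of the column space of $QM$. That preimage contains $\mathbf 1$ and has dimension at most $2r-1$, so $M=0$.

Thus $M\mapsto QM$ embeds $K$ as a subspace of $\mathbb R^{(d-1)\times d}$ with no nonzero matrix of rank at most $s$. It follows that $\dim K\le d(d-1)-\mu(d-1,d,s)$, which is the required bound.

*Upper bound in (4).* The matrices with zero column sums form a copy of $\mathbb R^{(d-1)\times d}$, with ranks preserved. Within it, choose a subspace $K$ of codimension $\mu(d-1,d,s)$ with no nonzero matrix of rank at most $s$.

This subspace passes both tests of Proposition 1. First, $a\mathbf 1^{\mathsf T}$ has rank at most $1\le s$. Second, if a space of dimension at most $2r-1$ contains a positive state, its vectors with zero sum form a space of dimension at most $s$.

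It remains to realize $K$ as the kernel of an instrument. Its annihilator under the trace pairing has dimension $N=d+\mu(d-1,d,s)$ and contains $J=\mathbf 1\mathbf 1^{\mathsf T}/d$. Extend $J$ to a basis $J,B_1,\dots,B_{N-1}$ of the annihilator, and set
$$\phi_l=\frac JN+\varepsilon B_l\quad(l<N),\qquad \phi_N=\frac JN-\varepsilon\sum_{l<N}B_l .$$
For small $\varepsilon>0$, these matrices are non-negative. They sum to the stochastic matrix $J$ and span the annihilator.

*Bounds (5).* The matrices supported on $s$ fixed rows form a space of dimension $sd$, and all have rank at most $s$. Hence $\mu(d-1,d,s)\ge sd$.

For the upper bound, we recall a construction from [9,10]. On each diagonal of an $a\times b$ matrix, of length $L$ say, impose $\min(L,s)$ Vandermonde equations with distinct nodes. A nonzero diagonal then has more than $s$ nonzero entries. In a nonzero solution, the uppermost nonzero diagonal yields an invertible triangular submatrix of order $s+1$. For $s\le\min(a,b)$, the number of equations is $ab-(a-s)(b-s)$. Hence $\mu(d-1,d,s)\le s(2d-1-s)$.

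*The case $d=2^\ell+r$.* Restrict to matrices whose last column is zero, and apply (3) with $a=d-1$ and $t=r-1$. This gives $\mu(d-1,d,s)\ge s(2d-2-s)$, which is $s$ less than the upper bound. $\square$

**Example 4.** A ten-valued variable with a child needs $10$ outcomes in a Markovian model. With a binary confounder it needs between $42$ and $44$. With a six-valued confounder it needs all $100$.

**Example 5.** The upper bound in (5) is not always attained. The matrices of left multiplication by quaternions form a four-dimensional space of real $4\times4$ matrices whose nonzero members are invertible. Deleting a row shows that $\mu(3,4,2)\le8$. Together with the lower bound in (5), this gives $N(4,2)=12$, whereas the upper bound is $14$.

## 5. Generic Identification with One Extra Outcome

The counterexamples in the proof of Theorem 1 are special, since most of their mechanisms ignore the confounder. We now turn to generic models. Throughout this section, $G$ is the *complete DAG*, with an edge $X_i\to X_j$ whenever $i<j$, and $n,r\ge2$.

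### 5.1. A Lower Bound for Arbitrary Instruments

**Theorem 3.** *Let the accessible set at $X_i$ have size $N_i$, and put $D=\prod_{i<n}d_i$. If*
$$\prod_{i<n}N_i<D\min(r,D),$$
*then a generic $r$-confounded model on the complete DAG is not determined, whatever the accessible set at $X_n$.*

**Proof.** For real coefficients $c_{u,z_{<n}}$, define
$$\Gamma_c(x_{<n}\mid z_{<n})=\sum_{u=1}^r c_{u,z_{<n}}\prod_{i<n}p_i^u(x_i\mid z_{<i}).$$
For fixed $z_{<n}$, the $r$ products can be arbitrary positive product distributions, and such distributions span $\mathbb R^D$. They therefore generically span a space of dimension $\min(r,D)$. The map $c\mapsto\Gamma_c$ is block diagonal in $z_{<n}$, so its generic rank is $D\min(r,D)$.

Requiring zero pairing with all accessible branches at $X_1,\dots,X_{n-1}$ imposes at most $\prod_{i<n}N_i$ independent linear conditions. Some $\Gamma_c\ne0$ satisfies them all. Add $\varepsilon c_{u,z_{<n}}\eta/\pi_u$ to each state $p_n^u(\cdot\mid z_{<n})$. For small $\varepsilon>0$, this gives another strictly positive model. The comb changes by $\varepsilon\Gamma_c\,\eta(x_n)$, and no accessible probability changes. $\square$

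In particular, sizes $N_i\le d_i$ never suffice. The bound does leave room for $N_i=d_i+1$ when there are enough loci.

### 5.2. The Rank of Observe-or-Scramble Data

Multiplying a branch by a known positive constant does not change the information it supplies. We therefore calculate with the branches $\delta_j\delta_j^{\mathsf T}$ and $\mathbf 1\mathbf 1^{\mathsf T}$. If the incoming state is $p$, the joint weights of the outgoing value $j$ and the $d+1$ outcomes form the vector
$$v_j(p)=p(j)\,\delta_j+\delta_*\in\mathbb R^{d+1}.$$
For $q$ consecutive loci, the corresponding vectors are
$$T_{u,z}=\bigotimes_{i=1}^q v_{z_i}\big(p_i^u(\cdot\mid z_{<i})\big),\qquad u\in[r],\quad z\in[d_1]\times\dots\times[d_q].\tag{6}$$

**Proposition 3.** *For generic positive states $p_i^u(\cdot\mid z_{<i})$, the vectors (6) have rank*
$$\min\Big(r\prod_{i=1}^qd_i,\ \prod_{i=1}^q(d_i+1)\Big).$$

We first illustrate the claim for $r=2$ and two binary loci. Take the states $(\frac13,\frac23)$ and $(\frac23,\frac13)$ at the first locus. Up to scale, the four resulting vectors in $\mathbb R^3$ have the single relation
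$$2T_{1,1}+T_{1,2}-T_{2,1}-2T_{2,2}=0.$$
The second locus attaches to each of these vectors a plane $\operatorname{span}\{v_1(p),v_2(p)\}$, with its own state $p$. A relation among the eight new vectors would give a nonzero vector common to all four planes. The normal to such a plane is $(1/p(1),1/p(2),-1)$, and the states $(\frac12,\frac12)$, $(\frac13,\frac23)$, $(\frac23,\frac13)$ already give three independent normals. So the eight vectors are generically independent.

In general we use Rado's theorem [11], in the defect form due to Perfect [12]. If $(A_s)_{s\in S}$ is a finite family of finite nonempty subsets of a vector space, then
$$\max_{a_s\in A_s}\operatorname{rank}(a_s)_{s\in S}=\min_{Z\subseteq S}\Big(|S\setminus Z|+\dim\operatorname{span}\bigcup_{s\in Z}A_s\Big).\tag{7}$$
We evaluate the minimum by a standard symmetry argument for submodular functions.

**Proof of Proposition 3.** The stated rank is clearly an upper bound. The vectors depend polynomially on the parameters, so it suffices to attain the bound at one parameter point. We use induction on $q$. For $q=0$, there are $r$ copies of the scalar $1$.

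For the inductive step, put $d=d_q$ and $S=[r]\times[d_1]\times\dots\times[d_{q-1}]$. Let $(T_s)_{s\in S}$ be the vectors for the first $q-1$ loci. Fix their parameters so that every subfamily has its generic rank. Let $h$ be the rank of the whole family, and let
$$C=\Big\{c\in\mathbb R^S:\sum_sc_sT_s=0\Big\},\qquad \gamma=\dim C=|S|-h.$$

*Relations at the next locus.* The new vectors are $T_s\otimes v_j(p_s)$, where the positive states $p_s$ may be chosen independently. Coefficients $c_{s,j}$ form a relation among them exactly when the vectors
$$c^j=\big(c_{s,j}\,p_s(j)\big)_{s\in S}\quad(j\in[d]),\qquad c^0=-\Big(\sum_jc_{s,j}\Big)_{s\in S}$$
all lie in $C$. The new relation space is thus isomorphic to the kernel of
$$\Phi:C^{d+1}\to\mathbb R^S,\qquad \Phi(c^0,\dots,c^d)_s=c^0_s+\sum_{j=1}^d\frac{c^j_s}{p_s(j)}.$$

Let $g_s\in C^*$ be the functional $c\mapsto c_s$. Row $s$ of $\Phi$ is $g_s\otimes\kappa(p_s)$, where
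$$\kappa(p)=\big(1,1/p(1),\dots,1/p(d)\big).$$
The $d+1$ coordinate functions of $\kappa$ are linearly independent, as one sees by letting a single $p(j)$ tend to zero while the others stay bounded away from zero. Hence some finite set $P$ of positive states has $\kappa(P)$ spanning $\mathbb R^{d+1}$. Apply (7) to $A_s=g_s\otimes\kappa(P)$. We can then choose the $p_s$ so that
$$\operatorname{rank}\Phi=\min_{Z\subseteq S}f(Z),\qquad f(Z)=|S\setminus Z|+(d+1)\operatorname{rank}(g_s)_{s\in Z}.$$

*Symmetry.* Permuting the values of $U$ and of each earlier locus gives a transitive group action on $S$. Such a relabeling permutes the parameters and the coordinates of the vectors (6). It therefore preserves the generic rank of a subfamily of $(T_s)$. Counting the relations that vanish on $Z$ gives
$$\operatorname{rank}(g_s)_{s\in Z}=\gamma-|S\setminus Z|+\operatorname{rank}(T_s)_{s\notin Z},$$
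so $f$ is invariant under the action.

The function $f$ is also submodular: $f(Z\cup Z')+f(Z\cap Z')\le f(Z)+f(Z')$. Its minimizers are thus closed under union, and there is a unique largest one. That minimizer is invariant, so by transitivity it is $\varnothing$ or $S$. Consequently,
$$\operatorname{rank}\Phi=\min\big(|S|,(d+1)\gamma\big).$$

The $d|S|$ new vectors therefore have rank
$$d|S|-(d+1)\gamma+\operatorname{rank}\Phi=\min\big((d+1)h,\ d|S|\big).$$
Substituting $h=\min\big(|S|,\prod_{i<q}(d_i+1)\big)$ completes the induction. $\square$

### 5.3. Identification

**Theorem 4.** *Suppose that some $m$ with $2\le m<n$ satisfies*
$$\prod_{i=2}^m\Big(1+\frac1{d_i}\Big)\ge r\qquad\text{and}\qquad\prod_{i>m}d_i\ge r\prod_{i\le m}d_i.\tag{8}$$
*Let an observe-or-scramble instrument be accessible at each of $X_1,\dots,X_m$, and perfect passive observation at each later locus. Then the $r$-confounded models on the complete DAG are generically identifiable. Moreover, for a generic model, the accessible probabilities determine $\pi$ and all mechanisms up to relabeling the values of $U$.*

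The proof separates the mixture components by a version of the matrix pencil method for tensor decompositions [13,14]. Proposition 3 supplies the linear independence that the method needs.

**Proof.** Write $j=z_1$ and $w=(z_2,\dots,z_m)$. Put $D'=\prod_{i=2}^md_i$ and $V=\bigotimes_{i=2}^m\mathbb R^{d_i+1}$. Let $T_{u,j,w}\in V$ be the vector (6) for the loci $X_2,\dots,X_m$, with $z_1=j$ fixed. Let $F_{u,j,w}$ be the distribution of the passively observed values at $X_{m+1},\dots,X_n$, given $u,j,w$.

Arrange the rescaled accessible probabilities as a matrix, with rows indexed by the first $m$ outcomes and columns by the others:
$$\mathcal P=\sum_{u,j,w}\pi_u\,H_{u,j,w}\,F_{u,j,w}^{\mathsf T},\qquad H_{u,j,w}=v_j(p_1^u)\otimes T_{u,j,w}.\tag{9}$$
A generic model has the following properties.

- (a) For each $j$, the $rD'$ vectors $T_{u,j,w}$ are linearly independent.
- (b) The $rd_1D'$ vectors $F_{u,j,w}$ are linearly independent.
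- (c) The weights $\pi_u$ are distinct, and for each $j$ the $r$ numbers $p_1^u(j)$ are distinct.

Property (a) follows from Proposition 3 and the first inequality in (8). Property (b) follows from the second inequality, because on the complete DAG the $F_{u,j,w}$ are arbitrary positive states. Fix a model satisfying (a)–(c).

*The column space.* By (a), the vectors $H_{u,j,w}$ are linearly independent. Indeed, the $\delta_j$-component of a relation among them involves only the terms with that value of $j$. By (b), they form a basis of the column space $L$ of $\mathcal P$.

For $j\in[d_1]$ and $t>0$, define
$$L(j,t)=L\cap\big((t\delta_j+\delta_*)\otimes V\big).$$
These spaces depend only on the data. Expand a vector of $L(j,t)$ in the basis $H$. Its $\delta_{j'}$-component vanishes for every value $j'\ne j$, so by (a) only basis vectors with index $j$ occur. The vector is thus
$$\sum_u\big(p_1^u(j)\delta_j+\delta_*\big)\otimes y_u,\qquad y_u\in\operatorname{span}_w T_{u,j,w}.$$
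Its $\delta_j$-component is $t$ times its $\delta_*$-component, so $\sum_u(p_1^u(j)-t)y_u=0$. By (a), $y_u=0$ unless $t=p_1^u(j)$.

By (c), the nonzero spaces $L(j,t)$ are therefore exactly
$$L_{u,j}=L\big(j,p_1^u(j)\big)=\operatorname{span}_wH_{u,j,w}.$$
Each has dimension $D'$, and $L$ is their direct sum.

*Comparison with another model.* Consider any strictly positive $r$-confounded model with the same data, not necessarily generic, and mark its quantities with tildes. Equation (9) holds for it too. Its $rd_1D'$ vectors $\tilde H_{u,j,w}$ span a space containing $L$, which has dimension $rd_1D'$. They therefore also form a basis of $L$.

For fixed $u$ and $j$, the $D'$ independent vectors $\tilde H_{u,j,w}$ lie in $L(j,\tilde p_1^u(j))$. They must span one of the summands $L_{u',j}$, and different $u$ give different summands. Hence for each $j$ there is a permutation $\sigma_j$ of $[r]$ with
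$$\tilde p_1^{\sigma_j(u)}(j)=p_1^u(j),\qquad \operatorname{span}_w\tilde H_{\sigma_j(u),j,w}=L_{u,j}.$$

Project the columns of $\mathcal P$ onto $L_{u,j}$ along the other summands. Read off the entry for an outcome word $(a_1,\dots,a_n)$ that has $a_1=j$ and contains no $*$. The two expansions (9) give
$$\pi_u\prod_{i=1}^np_i^u(a_i\mid a_{<i})=\tilde\pi_{\sigma_j(u)}\prod_{i=1}^n\tilde p_i^{\sigma_j(u)}(a_i\mid a_{<i}).\tag{10}$$
Summing over $a_2,\dots,a_n$ and dividing by $p_1^u(j)$ gives $\pi_u=\tilde\pi_{\sigma_j(u)}$. The weights are distinct, so all the $\sigma_j$ coincide.

After this relabeling, (10) says that corresponding components of the two models have the same strictly positive joint distribution. Their mechanisms are the conditionals of that distribution, so they agree. By (1), so do the combs. $\square$

**Corollary 1.** *Consider $r$-confounded models on the complete DAG with $n,r\ge2$ and $d_1=\dots=d_{n-1}=d$. Put*
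$$k=\left\lceil\frac{\log r}{\log(1+1/d)}\right\rceil .$$

1. *If $n\le k$, no accessible sets of size at most $d+1$ at $X_1,\dots,X_{n-1}$ give generic identifiability.*
2. *If $n\ge k+2$ and $d_n\ge rd^{k+1}$, the instruments of Theorem 4 give generic identifiability.*
3. *If $d_n=d$ and $n\ge2k+2+\log_dr$, those instruments also give generic identifiability.*

*In particular, when all variables have $d$ values, the number of loci needed for generic identification with $d+1$ outcomes per locus is $\Theta(d\log r)$.*

**Proof.** If $n\le k$, then $(1+1/d)^{n-1}$ is smaller than both $r$ and $d^{n-1}$, so Theorem 3 applies. In the other two cases, (8) holds with $m=k+1$. Finally, $k=\Theta(d\log r)$. $\square$

**Example 6.** Take seven binary variables on the complete DAG, with a binary confounder. By Theorem 3, no choice of one two-outcome instrument per locus determines a generic model. Now use observe-or-scramble at the first three loci, with any $0<\tau<1$, and observe the other four passively. Since $(3/2)^2\ge2$ and $2^4\ge2\cdot2^3$, a generic model is determined. Some exceptional models remain undetermined, because Theorems 1 and 2 show that identifying every model requires four outcomes at each of the first six loci.

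## 6. Discussion

Marginal informational completeness is the first of a sequence of conditions, indexed by the number of values of a confounder. If every model must be identified, each locus with a child has to meet the corresponding condition separately, at a cost of order $d\min(r,d)$ outcomes. For generic models on the complete graph, the contributions of different loci multiply, and a single extra outcome at enough loci suffices.

These conclusions concern exact probabilities and the entire comb. A particular causal effect may need fewer outcomes, and we have not bounded the number of trials needed for estimation. Theorem 4 also does not automatically pass to subgraphs, whose models are non-generic among those of the complete DAG.

Corollary 1 leaves two gaps. When the last variable is large, the case $n=k+1$ is undecided. When all variables have the same cardinality, our bounds on the number of loci differ by a constant factor, because the proof uses a passively observed tail that distinguishes all earlier histories. Closing this second gap would show whether the rate $(1+1/d)^n$ allowed by Theorem 3 can be reached without any large variable.
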